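\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\dt}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\T}{\intercal}
\newcommand{\ve}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Bayesian synthetic likelihood with many summary statistics: asymptotics and sharp simulation requirements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian synthetic likelihood replaces an intractable likelihood by a normal density for a $d$-dimensional summary statistic, with mean and covariance matrix estimated from $m$ simulations. The method is most attractive when $d$ is large, but the available Bernstein--von Mises theorems keep $d$ fixed. We let $d$ grow with the sample size $n$, allow non-Gaussian summaries, and account for the randomness of the sample covariance matrix. Our first result is a Bernstein--von Mises theorem in which $m$ may be proportional to $d$, so that the covariance estimator is inconsistent. For regular, correctly specified sample averages it gives asymptotically exact coverage whenever $d=o(n)$, $m\to\infty$ and $m\ge(1+\delta)d$ for some $\delta>0$. None of these conditions can be dropped. The second result gives the leading term of the total variation error caused by simulation, which is of order $\sqrt d/m$ for such averages when $d=o(\sqrt n)$. The third describes how simulation rescales and shifts the posterior when the variance of the summaries is misspecified, with a necessary and sufficient condition for this effect to vanish.
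\end{abstract}

\section{Introduction}

When a model can be simulated but its likelihood cannot be evaluated, inference is often based on a vector of $d$ summary statistics. Bayesian synthetic likelihood (BSL) fits a normal distribution to $m$ simulated copies of this vector at each parameter value, and uses the fitted density as the likelihood \citep{wood,price}. \citet{fndk} prove that the resulting posterior is asymptotically normal when $m\to\infty$, the summaries are sub-Gaussian and $d$ is fixed. Their theorem does not say how $m$ should depend on $d$, or how large $d$ may be. Both questions arise in practice: their examples include $d=20$ with $m=100$, and $d=48$ with $m=500$.

We answer these questions through three results. The first is a Bernstein--von Mises theorem with growing $d$. One might expect it to require $m/d\to\infty$, which is needed for the sample covariance matrix to be consistent, or even $m/d^2\to\infty$, which makes the likelihood estimator accurate. Neither is necessary. For regular, correctly specified averages of $n$ observations, it is enough that
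\[
d=o(n),\qquad m\to\infty,\qquad m\ge(1+\delta)d\ \text{ for some }\delta>0 .
\]
The first two conditions cannot be weakened. The third is optimal up to the factor $1+\delta$, since the sample covariance matrix is singular for $m\le d$.

The second result measures the distance between the BSL posterior and the idealized posterior that uses the exact mean and covariance. For the same averages, with $d=o(\sqrt n)$, this distance is $O_p(\sqrt d/m)$, and we find its leading term. This helps to explain the observation of \citet{price} that the BSL posterior changes little with $m$.

The third result concerns misspecification. If $m$ is proportional to $d$ and the observed summaries are more or less dispersed than the model predicts, then the BSL posterior is still asymptotically normal, but its centre and scale depend on $m$. We give formulas for both.

The closest earlier work is that of \citet{fndk} and \citet{fnd}. The latter paper treats models that cannot match the observed summaries and asks only for fourth moments. Both papers fix $d$ and bound the simulation error by $O_p(1/m)$. The proof in the former holds the covariance matrix fixed when averaging over simulations, and the latter assumes deterministic bounds on its determinant. For Gaussian summaries, \citet{priddle} study the variance of the log-likelihood estimator, and conclude that $m$ should be of order $d^2$ to control it. That requirement concerns the efficiency of a sampler, whereas ours concerns its target. In cosmology a single estimated covariance matrix is commonly used at all parameter values, which inflates the variance of parameter estimates unless $m/d\to\infty$ \citep{dodelson,percival}. Our results show that BSL, which averages over fresh simulations, avoids this loss. We know of no earlier Bernstein--von Mises theorem for BSL with growing $d$.

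The proofs rest on writing the BSL likelihood as the density of a randomly weighted sum of the simulated summaries. That random weights improve the rate in the central limit theorem to $1/m$ is due to \citet{klartag}; see \citet{ayvazyan} for vectors. We need a version for densities, with relative error, in dimension proportional to $m$. To obtain it we use the contour shift of saddlepoint analysis \citep{daniels}, developed in high dimensions by \citet{tang} and \citet{katsevich}, together with small-ball bounds for sample covariance matrices of the kind studied by \citet{mourtada}.

\section{Bayesian synthetic likelihood}

Let $S_n\in\mathbb R^d$ be the observed summary, and let $\theta\in\Theta\subset\mathbb R^p$ have prior density $\pi(\theta)$. The dimension $p$ is fixed, while $d\ge p$ and $m$ may depend on $n$. A summary $S$ simulated at $\theta$ has mean $b_n(\theta)$ and positive-definite covariance matrix $\Sigma_n(\theta)$. Writing $N(x;\mu,\Sigma)$ for the normal density, the idealized likelihood and posterior are
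\[
g_n(S_n|\theta):=N\{S_n;b_n(\theta),\Sigma_n(\theta)\},\qquad
\pi(\theta|S_n)\propto\pi(\theta)g_n(S_n|\theta).
\]
Let $\wh b_n(\theta)$ and $\wh\Sigma_n(\theta)$ be the sample mean and covariance matrix, with divisor $\nu:=m-1$, of $m$ independent simulated summaries. A pseudo-marginal sampler \citep{andrieu} built on these estimates targets the BSL posterior $\wh\pi(\theta|S_n)\propto\pi(\theta)\wh g_n(S_n|\theta)$, where
\begin{equation}\label{eq:target}
\wh g_n(S_n|\theta):=\E\big[N\{S_n;\wh b_n(\theta),\wh\Sigma_n(\theta)\};\ |\wh\Sigma_n(\theta)|>0\big].
\end{equation}
The expectation is over the simulations, $|\cdot|$ is the determinant, and $\E(Y;A)$ means $\E(Y1_A)$. Thus the estimated likelihood is zero when the covariance estimate is singular.

It is convenient to standardize. Put
\[
X_\theta:=\Sigma_n(\theta)^{-1/2}\{S-b_n(\theta)\},\qquad
x_\theta:=\Sigma_n(\theta)^{-1/2}\{S_n-b_n(\theta)\},\qquad Q_n(\theta):=\|x_\theta\|^2 .
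\]
Let $\bar X$ and $\wh\Gamma$ be the sample mean and covariance matrix of independent copies $X_1,\dots,X_m$ of $X_\theta$. Then
\[
\wh g_n(S_n|\theta)=|\Sigma_n(\theta)|^{-1/2}f_\theta(x_\theta),\qquad
f_\theta(x):=\E\{N(x;\bar X,\wh\Gamma);\ |\wh\Gamma|>0\}.
\]

Now let $\xi$ be a standard normal vector on the hyperplane $\{\xi\in\mathbb R^m:\sum_i\xi_i=0\}$, independent of the $X_i$, and set $w_i:=1/m+\xi_i/\sqrt\nu$. Computing the conditional mean and covariance gives
\begin{equation}\label{eq:weights}
\sum_{i=1}^m w_iX_i\ \Big|\ X_1,\dots,X_m\ \sim\ N(\bar X,\wh\Gamma).
\end{equation}
The squared length of the weight vector is $U:=V+1/m$, where $V:=\|\xi\|^2/\nu\sim\chi^2_\nu/\nu$. If the summaries are Gaussian, conditioning on the weights shows that the sum has density
\begin{equation}\label{eq:mixture}
\phi_m(x):=\E N(x;0,UI)=(2\pi)^{-d/2}e^{H(\|x\|^2)},\qquad
H(s):=\log\E\{U^{-d/2}e^{-s/(2U)}\}.
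\end{equation}
In that case, for $m>d$, the function $f_\theta(x)=\E N(x;0,\wh\Gamma+I/m)$ is continuous, so $f_\theta=\phi_m$ everywhere. The main technical step below shows that $f_\theta/\phi_m$ is close to one for non-Gaussian summaries as well.

\section{Asymptotic Behavior of BSL}

Limits are taken as $n\to\infty$, and inequalities are asserted for all large $n$. We use $\|\cdot\|$ for the Euclidean and operator norms. The constants $c,C>0$ do not depend on $n$ or $\theta$ and may change between occurrences. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. The $k$th cumulant of $Y$ is $\kappa_k(Y)$, and
\[
\varrho_n(s):=\sup\big\{\pr(|u^\T X_\theta-a|\le s):\ \theta\in\Theta,\ \|u\|=1,\ a\in\mathbb R\big\}.
\]
Proofs are in the Appendix.

\subsection{Asymptotic normality of the posterior}

Fix $\theta_0$ in the interior of $\Theta$ and a rate $v_n\to\infty$, typically $\sqrt n$. With $\Sigma_0:=\Sigma_n(\theta_0)$, define
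\[
\beta_n(\theta):=v_n^{-1}\Sigma_0^{-1/2}\{b_n(\theta)-b_n(\theta_0)\},\qquad
G_n(\theta):=\Sigma_0^{-1/2}\Sigma_n(\theta)\Sigma_0^{-1/2},
\]
and $W_n:=\nabla\beta_n(\theta_0)^\T\nabla\beta_n(\theta_0)$.

\begin{assumption}\label{a:obs}
(i) $Q_n(\theta_0)=O_p(d)$; (ii) $d=o(v_n^2)$.
\end{assumption}

\begin{assumption}\label{a:smooth}
On a fixed neighbourhood of $\theta_0$, the maps $\beta_n$ and $G_n$ are twice continuously differentiable, and their first and second partial derivatives have norm at most $C$. The eigenvalues of $W_n$ are at least $c$.
\end{assumption}

\begin{assumption}\label{a:ident}
For each $r>0$ there is $c_r>0$ such that $\inf_{\|\theta-\theta_0\|\ge r}Q_n(\theta)\ge c_rv_n^2$ with probability tending to one.
\end{assumption}

\begin{assumption}\label{a:prior}
The prior density is continuous and positive at $\theta_0$, and
\[
\int_\Theta(1+\|\theta\|^2)|G_n(\theta)|^{-1/2}\pi(\theta)\dt\theta\le C^d .
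\]
\end{assumption}

\begin{assumption}\label{a:cum}
There is a bounded sequence $\ve_n>0$ such that $|\kappa_k(u^\T X_\theta)|\le k!\,\ve_n^{k-2}$ for all $k\ge3$, $\theta\in\Theta$ and $\|u\|=1$.
\end{assumption}

\begin{assumption}\label{a:small}
(i) $\lim_{s\downarrow0}\limsup_n\varrho_n(s)=0$; (ii) for some $\alpha>1$ and all $\theta\in\Theta$, $\E(|\wh\Gamma|^{-\alpha/2};\,|\wh\Gamma|>0)\le C^d$.
\end{assumption}

Assumptions \ref{a:obs}--\ref{a:prior} are growing-dimension counterparts of the first four assumptions of \citet{fndk}. We ask for more smoothness, but need no central limit theorem for $S_n$. The model may be misspecified. Given Assumption \ref{a:obs}, Assumption \ref{a:ident} holds if $\|G_n\|\le C$ on $\Theta$ and $\|\beta_n\|$ is bounded away from zero outside each neighbourhood of $\theta_0$.

Assumption \ref{a:cum} is the classical cumulant condition of \citet{saulis}, imposed on one-dimensional projections. With constant $\ve_n$, it says that these projections are uniformly sub-exponential, which is weaker than being sub-Gaussian. For averages of $n$ independent copies of such a vector it holds with $\ve_n=C/\sqrt n$. Assumption \ref{a:small} prevents nearly singular covariance estimates from dominating \eqref{eq:target}. It can be checked for both continuous and discrete summaries.

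\begin{proposition}\label{p:small}
Let $m\to\infty$. Assumption \ref{a:small} holds in each of the following cases.

(a) The projections $u^\T X_\theta$, $\|u\|=1$, have densities bounded by $C$, and $m\ge(1+\delta)d$ for some $\delta>0$.

(b) The summary is an average of $n$ independent copies of a $\mathbb Z^d$-valued vector $Y$, with $\|\var(Y)\|\le C$; the standardized projections of $Y$ have third absolute moments at most $C$; $d\le n$; and $m\ge4d$.
\end{proposition}

Our condition on the number of simulations is that, for some $\delta>0$,
\begin{equation}\label{eq:m}
m\to\infty,\qquad m\ge(1+\delta)d,\qquad \ve_n^2d^2/m\to0 .
\end{equation}
The last part follows from the second if $d\ve_n^2\to0$. By Assumption \ref{a:obs}(ii), this is so whenever $\ve_n\lesssim1/v_n$.

Let $\wh\theta_n$ maximize $g_n(S_n|\theta)$ over a small fixed ball around $\theta_0$. By Lemma \ref{l:ideal}, it is unique with probability tending to one. Put $\wh Q_n:=Q_n(\wh\theta_n)$ and
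\[
a_n:=\frac{\nabla\log|\Sigma_n(\wh\theta_n)|}{2v_n},\qquad
\tau_n:=\frac{2m}{m-d+\{(m-d)^2+4m\wh Q_n\}^{1/2}} .
\]
Thus $\tau_n$ is the positive root of $\wh Q_n\tau^2+(m-d)\tau=m$, and $\|a_n\|\lesssim d/v_n$. We write $\wh\pi(t|S_n)$ and $\pi(t|S_n)$ for the posterior densities of the local parameter $t:=v_n(\theta-\wh\theta_n)$. Lemma \ref{l:ideal} shows that $\pi(t|S_n)$ is asymptotically $N(0,W_n^{-1})$. Let $\bar\theta_n$ be the BSL posterior mean and $\mu_n:=v_n(\bar\theta_n-\wh\theta_n)$.

\begin{theorem}\label{t:bvm}
Under Assumptions \ref{a:obs}--\ref{a:small} and \eqref{eq:m},
\[
\int(1+\|t-\mu_n\|^2)\big|\wh\pi(t|S_n)-N\{t;\mu_n,(\tau_nW_n)^{-1}\}\big|\dt t=o_p(1),
\]
and
\[
\mu_n=(1-\tau_n^{-1})\{W_n^{-1}+o_p(1)\}a_n+o_p(1).
\]
Moreover, $\int|\wh\pi(\theta|S_n)-\pi(\theta|S_n)|\dt\theta=o_p(1)$ if and only if
\begin{equation}\label{eq:iff}
|\wh Q_n-d|\,(1+\|a_n\|)/m=o_p(1).
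\end{equation}
\end{theorem}

If $\wh Q_n=d$, then $\tau_n=1$ whatever the ratio $d/m$. This cancellation is the reason that so few simulations suffice in a correctly specified model. Let $Z_n:=\nabla\beta_n(\theta_0)^\T x_{\theta_0}$, and let $\wh\pi(h|S_n)$ be the BSL posterior density of $h:=v_n(\theta-\theta_0)$.

\begin{corollary}\label{c:cover}
Suppose that $S_n$ is distributed as a summary simulated at $\theta_0$, that Assumptions \ref{a:obs}--\ref{a:small} hold with $d\ve_n^2\to0$, and that $m\to\infty$ with $m\ge(1+\delta)d$. Then $\wh Q_n-d=O_p(\sqrt d)$,
\begin{equation}\label{eq:classical}
\int(1+\|h\|^2)\big|\wh\pi(h|S_n)-N(h;W_n^{-1}Z_n,W_n^{-1})\big|\dt h=o_p(1),
\end{equation}
and $W_n^{1/2}v_n(\bar\theta_n-\theta_0)\Rightarrow N(0,I)$. In particular, credible ellipsoids based on the BSL posterior mean and covariance have asymptotically exact coverage.
\end{corollary}

\begin{remark}
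For bounded $d$, condition \eqref{eq:m} reduces to $m\to\infty$, and \eqref{eq:iff} holds automatically. Theorem \ref{t:bvm} then gives the normal limit of \citet[Theorem 1]{fndk} for standard BSL, without sub-Gaussian tails and with the sample covariance matrix kept inside the expectation. More generally, \eqref{eq:iff} holds whenever $d=o(m)$ and $d=O(v_n)$.
\end{remark}

\begin{remark}
The asymptotic variance in Corollary \ref{c:cover} is that of the idealized posterior mean. No first-order efficiency is lost by taking $m$ proportional to $d$.
\end{remark}

\subsection{Simulation error and sharpness}

The next result quantifies the effect of simulation. Its condition on $\wh Q_n$ holds in the setting of Corollary \ref{c:cover}, and also whenever $d$ is bounded.

\begin{theorem}\label{t:rate}
Suppose that the conditions of Theorem \ref{t:bvm} hold and $\wh Q_n-d=O_p(\sqrt d)$. Then $\mathcal D_n:=\int|\wh\pi(\theta|S_n)-\pi(\theta|S_n)|\dt\theta$ satisfies
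\[
\mathcal D_n=O_p\left\{\frac{\sqrt d}{m}\Big(1+\frac d{v_n}+\ve_nd\Big)+\frac{\ve_n^2d^2}{m}\right\}.
\]
If in addition $d/v_n\to0$ and $\ve_nd\to0$, then
\[
\mathcal D_n=\frac{\E_\chi\big|2(\wh Q_n-d-1)(\chi-p)+\chi^2-p(p+2)\big|}{4(m+d)}+o_p\Big(\frac{\sqrt d}m\Big),
\]
where the expectation is over a chi-squared variable $\chi$ with $p$ degrees of freedom.
\end{theorem}

\begin{remark}
The variables $\chi-p$ and $\chi^2-p(p+2)$ are linearly independent, so the leading term is of exact order $(1+|\wh Q_n-d|)/m$. For fixed $d$ and $\ve_n\to0$, the known bound $O_p(1/m)$ is therefore attained in every model covered by the theorem. For growing $d$, the order $\sqrt d/m$ is attained by correctly specified Gaussian summaries, for which $Q_n(\theta_0)\sim\chi^2_d$.
\end{remark}

Neither $m\to\infty$ nor $d=o(v_n^2)$ can be removed from Corollary \ref{c:cover}.

\begin{theorem}\label{t:sharp}
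(a) If Assumptions \ref{a:obs}--\ref{a:small} hold with $\ve_n\to0$, and $m>d$ is bounded, then $\mathcal D_n$ is bounded away from zero in probability.

(b) Let $\liminf d/n>0$, $m\ge(1+\delta)d$ and $k:=\min(d,n)$. Consider the correctly specified model
\[
S\sim N\{\theta e_1,\ n^{-1}\mathrm{diag}(e^{2\theta}I_k,I_{d-k})\},\qquad \theta_0=0,
\]
where $e_1$ is the first coordinate vector and the prior is uniform on $[-1,1]$. With $v_n=\sqrt n$, all conditions of Corollary \ref{c:cover} except Assumption \ref{a:obs}(ii) hold, and $W_n=1$. However, uniformly over bounded $h$,
\[
\log\frac{\wh g_n(S_n|h/\sqrt n)}{\wh g_n(S_n|0)}
=hZ_n'-\frac{h^2}2\Big\{1+\frac{2k}n\Big(1-\frac k{m+d}\Big)\Big\}+o_p(1)
\]
for some $Z_n'=O_p(1)$, and \eqref{eq:classical} fails however fast $m$ grows.
\end{theorem}

\section{Effects of misspecification}

Theorem \ref{t:bvm} allows the variance of $S_n$ to differ from $\Sigma_n(\theta_0)$. Suppose that $\wh Q_n/d\to\sigma^2$ in probability and $d/m\to\rho\in(0,1)$. The BSL posterior covariance is then asymptotically the idealized one multiplied by
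\[
\tfrac12\big[1-\rho+\{(1-\rho)^2+4\rho\sigma^2\}^{1/2}\big].
\]
For $\sigma^2>1$, this factor lies strictly between $1$ and $\sigma^2$. The centre also moves, unless $a_n$ is negligible. With many summaries, the insensitivity of BSL to $m$ therefore depends on the model getting their overall dispersion right.

A different form of misspecification is the deliberate use of a working covariance matrix $\Delta_n(\theta)$, as in \citet{fndk}. When this matrix does not depend on the $m$ simulations, a simpler argument covers growing $d$.

\begin{proposition}\label{p:working}
Let $\Delta_n(\theta)$ be non-random, with $C\Delta_n(\theta)-\Sigma_n(\theta)$ positive semi-definite on $\Theta$. Use it in place of $\wh\Sigma_n$ in \eqref{eq:target}, and in place of $\Sigma_n$ in all definitions except that of $X_\theta$. If Assumptions \ref{a:obs}--\ref{a:cum} hold and $d/m\to0$, then
\[
\int(1+\|t\|^2)|\wh\pi(t|S_n)-N(t;0,W_n^{-1})|\dt t=o_p(1).
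\]
\end{proposition}

\section{Examples}

\subsection{Sample averages}

Let $S$ be the average of $n$ independent copies of a log-concave vector. A univariate log-concave law with unit variance has density at most one and uniformly sub-exponential tails, and log-concavity is preserved by sums and projections. Hence Assumption \ref{a:cum} holds with $\ve_n=C/\sqrt n$, and Proposition \ref{p:small}(a) applies.

For a concrete case, take independent exponential coordinates with means $1+\theta/j$, $j=1,\dots,d$, and a uniform prior on $[0,1]$. With $v_n=\sqrt n$, the $j$th coordinate of $\beta_n$ is $(\theta-\theta_0)/(j+\theta_0)$, and $G_n$ is diagonal with entries $(j+\theta)^2/(j+\theta_0)^2$. Assumptions \ref{a:obs}--\ref{a:prior} follow when $d=o(n)$. Corollary \ref{c:cover} then holds for every $m\to\infty$ with $m\ge(1+\delta)d$. For Poisson coordinates with the same means, the same calculation and Proposition \ref{p:small}(b) give the result for $m\ge4d$.

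\subsection{Moving average example}

Consider the Gaussian MA(2) model used by \citet{fndk}, with a uniform prior on a closed ball inside the invertibility region. The summaries are the autocovariances $n^{-1}\sum_{i\le n-j}y_iy_{i+j}$, $0\le j<d$, with $3\le d=o(\sqrt n)$. They are not sub-Gaussian.

The covariance matrix $\Omega_\theta$ of $y$ has eigenvalues in $[c,C]$ and derivatives of bounded norm. We have $u^\T S=y^\T A_uy/n$ for a symmetric Toeplitz matrix $A_u$ with $\tr(A_u^2)\asymp n\|u\|^2$ and $\|A_u\|\le\sqrt d\|u\|$. Therefore
\[
u^\T\Sigma_n(\theta)u=2n^{-2}\tr\{(A_u\Omega_\theta)^2\}\asymp\|u\|^2/n,
\]
and the first two derivatives of this expression are $O(\|u\|^2/n)$. The mean $b_n$ has three non-zero coordinates, two of which are $(1-1/n)\theta_1(1+\theta_2)$ and $(1-2/n)\theta_2$. These two define an injective map with non-singular Jacobian. Assumptions \ref{a:obs}--\ref{a:prior} follow with $v_n=\sqrt n$.

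Each unit projection of $X_\theta$ has the form $\sum_j\lambda_j(N_j^2-1)$, with independent standard normal $N_j$, $2\sum_j\lambda_j^2=1$ and $\max_j|\lambda_j|\lesssim(d/n)^{1/2}$. Its $k$th cumulant is $2^{k-1}(k-1)!\sum_j\lambda_j^k$, so Assumption \ref{a:cum} holds with $\ve_n=C(d/n)^{1/2}$. Once $\max_j\lambda_j^2\le1/8$, concavity of the logarithm shows that its characteristic function has modulus
\[
\textstyle\prod_j(1+4\lambda_j^2s^2)^{-1/4}\le(1+s^2/2)^{-1}.
\]
Its density is thus bounded, and Proposition \ref{p:small}(a) applies. Corollary \ref{c:cover} holds with $o(\sqrt n)$ autocovariances and any $m\to\infty$ with $m\ge(1+\delta)d$.

\section{Discussion}

In regular, correctly specified models, the BSL posterior is asymptotically calibrated with little more than the number of simulations needed to invert the sample covariance matrix. This is a statement about the target. When $m$ is proportional to $d$ the likelihood estimator is very noisy, and a standard pseudo-marginal sampler may mix slowly. Our results indicate that, in such models, the reasons for taking $m$ of order $d^2$ are computational.

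Several questions remain. We have not shown that $\ve_n^2d^2/m\to0$ is necessary when the projections approach normality slowly, and we do not cover $m/d\to1$. We also do not treat growing $p$, or shrinkage estimators computed from the same simulations as the mean. The polynomial tails and incompatible models considered by \citet{fnd} for fixed $d$ are outside our assumptions.

\appendix
\section{Proofs and Lemmas}

We usually omit the subscript $n$. Put $\eta:=\delta/\{3(1+\delta)\}$. If $m\ge(1+\delta)d$, then $d\le(1-3\eta)m$, and $m-d-3\ge\eta m$ for large $m$.

Let $\cB$ be a small closed ball around $\theta_0$, whose radius is fixed in the proof of Lemma \ref{l:ideal}. By Assumptions \ref{a:obs} and \ref{a:ident}, the event
\begin{equation}\label{eq:event}
Q(\theta_0)\le C_0d,\qquad \inf_{\theta\notin\cB}Q(\theta)\ge cv^2
\end{equation}
has probability arbitrarily close to one for large $C_0$ and $n$. Unless the law of $S_n$ is used explicitly, we work along an arbitrary deterministic sequence of observed summaries satisfying \eqref{eq:event}, and let constants depend on $C_0$. Since the sequence is arbitrary, the estimates are uniform on these events, which gives the statements in probability.

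Functions of $\theta$ are also viewed as functions of $t=v(\theta-\wh\theta)$, and densities are extended by zero outside $\Theta$. Define
\[
q(t):=Q(\theta)-\wh Q,\qquad \lambda(t):=\tfrac12\log\{|G(\theta)|/|G(\wh\theta)|\},\qquad
L:=e^{-\lambda-q/2},
\]
\[
L_m:=e^{-\lambda+H(Q)-H(\wh Q)},\qquad
\wh L:=L_m\frac{f_\theta(x_\theta)}{\phi_m(x_\theta)}=e^{-\lambda}\frac{f_\theta(x_\theta)}{\phi_m(x_{\wh\theta})} .
\]
The idealized and BSL posteriors are proportional to $L\pi(\theta)$ and $\wh L\pi(\theta)$. Finally, put $J(t):=1+\|t\|^2+\|a\|^2$ and
\[
\gamma(r):=(\ve r^3+\ve^2r^4)/m,\qquad
\Psi(r):=\min\{r^2,\ r\sqrt m,\ (r^2m/\ve^2)^{1/3}\}.
\]

By the polarization inequality, Assumption \ref{a:cum} bounds the joint cumulants:
\begin{equation}\label{eq:polar}
|\kappa(u_1^\T X_\theta,\dots,u_k^\T X_\theta)|\le e^kk!\,\ve^{k-2}\textstyle\prod_j\|u_j\|,\qquad k\ge3 .
\end{equation}
The cumulant series of a unit projection converges for $|s|<1/\ve$. So does its exponential, the moment series, and hence the moment generating function is finite there. In particular,
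\begin{equation}\label{eq:mgf}
\log\E\exp(su^\T X_\theta)\le3s^2/2,\qquad \|u\|=1,\ |s|\le1/(2\ve).
\end{equation}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{t:bvm}]
\emph{Remote region.} Since $\wh Q\lesssim d$, Lemma \ref{l:mix} gives $\phi_m(x_{\wh\theta})\ge C^{-d}$. By Lemma \ref{l:tail},
\[
\wh L+L\le C^d|G|^{-1/2}\exp\{-c\Psi(Q^{1/2})\}.
\]
With Assumption \ref{a:prior}, this shows that $(1+\|\theta\|^2)\wh L\pi(\theta)$ is integrable. For $K\ge2$, take $R$ from Lemma \ref{l:llt} and set $\cA:=\{\theta:d+Q(\theta)\le R^2\}$. By \eqref{eq:m}, eventually $R^2\ge Kd$, and $R^2\gtrsim\sqrt m$. Outside $\cA$ we have $Q\ge R^2/2\ge Kd/2$. Using \eqref{eq:m} again, $\Psi(Q^{1/2})\ge d\sqrt{K/2}$ there, and also $\Psi(Q^{1/2})\gtrsim Q^{1/3}$.

The constants in the last display do not depend on $K$. We may therefore fix $K$ so large that $d+\wh Q\le Kd/2$ and $\wh L+L\le C_1^{-d}|G|^{-1/2}\exp(-cQ^{1/3})$ outside $\cA$, with $C_1$ as in Lemma \ref{l:ideal}(b). That lemma, with $r=R^2/2$, yields
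\begin{equation}\label{eq:remote}
\int_{\cA^c}J(\wh L+L)\pi(\theta)\dt t=o(1/m).
\end{equation}
On $\cA$, Lemma \ref{l:llt} gives
\begin{equation}\label{eq:ratio}
|\wh L/L_m-1|\lesssim\gamma\{(d+Q)^{1/2}\}+e^{-R^2}\lesssim1 .
\end{equation}

\emph{Intermediate region.} By Lemma \ref{l:mix}, $\tau(s):=-2H'(s)$ is at least $c$ on $[0,Km]$. Hence $L+L_m\le C^d|G|^{-1/2}e^{-cQ}$ on $\cA$. Outside $\cB$ we have $Q\ge cv^2$, while $d=o(v^2)$. Lemma \ref{l:ideal}(b) then gives
\begin{equation}\label{eq:middle}
\int_{\cA\setminus\cB}JQ^2(L+L_m)\pi(\theta)\dt t=o(1).
\end{equation}

\emph{Central region.} Since $\|a\|\lesssim d/v=o(\sqrt d)$, we can choose $t_n$ with $1+\|a\|=o(t_n)$ and $t_n=o\{\min(\sqrt m,v)\}$. For $\|t\|\le t_n$, Lemma \ref{l:ideal}(a) gives $|q|+\|\nabla q\|^2=o(m)$. By Lemma \ref{l:mix}, $|\tau'|\lesssim1/m$ and $\tau(\wh Q)=\tau_n+O(1/m)$, with $\tau_n\asymp1$. Therefore, uniformly on this ball,
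\[
\nabla^2\log L_m=-\nabla^2\lambda-\tfrac12\tau(Q)\nabla^2q-\tfrac12\tau'(Q)\nabla q\nabla q^\T=-\tau_nW+o(1).
\]
Also $\nabla\log L_m(0)=\{\tau(\wh Q)-1\}a=(\tau_n-1)a+o(1)$, which is $o(t_n)$. Thus $L_m$ has an interior maximizer $t_*$ on the ball, $L_m(t_*)\ge L_m(0)=1$, and
\begin{equation}\label{eq:mode}
t_*=(1-\tau_n^{-1})\{W^{-1}+o(1)\}a+o(1).
\end{equation}
For $\|t\|>t_n$ with $\theta\in\cA\cap\cB$, Lemma \ref{l:ideal}(a) gives $q\ge c\|t\|^2$ and $\lambda=o(\|t\|^2)$. Since $\tau\ge c$ on $[0,Km]$, it follows that $\log L_m\le-c\|t\|^2$ there. Combining the two ranges,
\begin{equation}\label{eq:envelope}
L_m(t)\le L_m(t_*)\exp(-c\|t-t_*\|^2)\quad\text{on }\cA\cap\cB .
\end{equation}

Fix $s\in\mathbb R^p$ and let $t=t_*+s$. Then $\theta\to\theta_0$ and $q=o(d)+O(1)$. So $\theta$ eventually lies in $\cA\cap\cB$, and $\wh L/L_m\to1$ by \eqref{eq:ratio} and \eqref{eq:m}. The Hessian formula gives
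\[
\wh L(t)/L_m(t_*)-\exp(-\tau_ns^\T Ws/2)\to0 .
\]
On $\cA\cap\cB$ we apply dominated convergence, using \eqref{eq:ratio} and \eqref{eq:envelope}. Elsewhere we use \eqref{eq:remote}--\eqref{eq:middle} and $1+\|s\|^2\lesssim J$. This shows that
\[
\int(1+\|s\|^2)\left|\frac{\wh L(t_*+s)\pi(\theta)}{L_m(t_*)}-\pi(\theta_0)e^{-\tau_ns^\T Ws/2}\right|\dt s\to0 .
\]
Normalizing proves the first claim with $t_*$ in place of $\mu_n$. It also shows that $\mu_n-t_*\to0$, so the first two claims follow from \eqref{eq:mode}.

By Lemma \ref{l:ideal}(c), the two posteriors merge in total variation if and only if $\tau_n\to1$ and $\mu_n\to0$. By \eqref{eq:mode}, this is equivalent to $|\tau_n-1|(1+\|a\|)\to0$. The equation for $\tau_n$ can be written as
\[
(1-\tau_n)\{\wh Q(1+\tau_n)+m-d\}=\wh Q-d .
\]
Hence $|\tau_n-1|\asymp|\wh Q-d|/m$, which gives \eqref{eq:iff}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:cover}]
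Condition \eqref{eq:m} holds, and $x:=x_{\theta_0}$ is distributed as $X_{\theta_0}$. Let $A$ be symmetric with $\|A\|\le C$. Diagonalizing $A$ and using \eqref{eq:polar} for the $d^2$ fourth cumulants gives
\[
\var(x^\T Ax)=2\tr(A^2)+O(\ve^2d^2)\lesssim d .
\]
Thus $Q(\theta_0)-d=O_p(\sqrt d)$. Likewise, the $j$th component of $v^{-1}\nabla\log g_n(S_n|\theta_0)$ is
\[
Z_{n,j}+\{x^\T\partial_jG(\theta_0)x-\tr\,\partial_jG(\theta_0)\}/(2v)=Z_{n,j}+O_p(\sqrt d/v).
\]
The vector $W^{-1/2}Z_n$ has mean zero and identity covariance, and its higher cumulants tend to zero. It therefore converges to $N(0,I)$. The Hessian estimate in Lemma \ref{l:ideal}(a) now gives $v(\wh\theta-\theta_0)=W^{-1}Z_n+o_p(1)$. Evaluating $q$ at $\theta_0$ gives $\wh Q-Q(\theta_0)=O_p(1+\|a\|)$, and so $\wh Q-d=O_p(\sqrt d)$.

The left side of \eqref{eq:iff} is consequently $O_p(m^{-1/2}+\sqrt d/v)=o_p(1)$. Hence $\tau_n\to1$ and $\mu_n\to0$ in probability, and the conclusions follow from Theorem \ref{t:bvm}.
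\end{proof}

\begin{proof}[Proof of Theorem \ref{t:rate}]
We may add the condition $|\wh Q-d|\le C_0\sqrt d$ to \eqref{eq:event}. Then $\nabla\log L_m(0)\to0$, so $t_*\to0$ and $L_m(t_*)\to1$. Write
\[
L_m=Le^D,\qquad D:=\tfrac12\int_{\wh Q}^{Q}\{1-\tau(s)\}\dt s .
\]
On $\cA$, Lemma \ref{l:mix} gives $|D|\lesssim|q|(\sqrt d+|q|)/m$. By \eqref{eq:ratio},
\begin{equation}\label{eq:diff}
|\wh L-L|\lesssim\big[|D|+\gamma\{(d+Q)^{1/2}\}+e^{-R^2}\big](L+L_m).
\end{equation}
On $\cA\setminus\cB$ the bracket is $O(Q^2/m)$. By \eqref{eq:remote} and \eqref{eq:middle}, the complement of $\cA\cap\cB$ thus contributes $o(1/m)$ to $\int|\wh L-L|\pi(\theta)\dt t$.

On $\cA\cap\cB$ we have
\[
L+L_m\lesssim e^{-c\|t\|^2},\qquad |q|\lesssim(1+\|a\|)(1+\|t\|^2),\qquad d+Q\lesssim d(1+\|t\|^2).
\]
Since $\|a\|\lesssim d/v\lesssim\sqrt d$, the bracket in \eqref{eq:diff} is at most $C(1+\|t\|^4)$ times the rate in the first claim. That claim follows because $\int L\pi(\theta)\dt t\asymp1$.

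Now let $d/v\to0$ and $\ve d\to0$, so that this rate is $O(\sqrt d/m)$. For fixed $t$, we have $q=\chi+o(1)$ with $\chi:=t^\T Wt$, and $\wh L/L_m=1+o(\sqrt d/m)$. By \eqref{eq:tau},
\[
D=\psi(t)+o(\sqrt d/m),\qquad \psi(t):=\frac{2(\wh Q-d-1)\chi+\chi^2}{4(m+d)}\,1_{\cA\cap\cB}.
\]
The preceding bounds allow dominated convergence, which gives
\[
\int|\wh L-L(1+\psi)|\pi(\theta)\dt t=o(\sqrt d/m).
\]
After normalization,
\[
\mathcal D_n=\int\Big|\psi(t)-\int\psi(t')\pi(t'|S_n)\dt t'\Big|\pi(t|S_n)\dt t+o(\sqrt d/m).
\]
By Lemma \ref{l:ideal}(c) and dominated convergence, replacing $\pi(t|S_n)$ by $N(t;0,W^{-1})$ and dropping the indicator changes this by $o(\sqrt d/m)$. Under the normal law, $\chi$ is chi-squared with first two moments $p$ and $p(p+2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sharp}]
(a) Suppose that $\mathcal D_n\to0$ along a subsequence of data satisfying \eqref{eq:event}. We may assume that $m$ and $d$ are constant along it, that $\wh Q\to s_0$, and that $W_n\to W_\infty$. For any sequence $\theta_n$, Assumption \ref{a:cum} with $\ve\to0$ gives $X_{\theta_n}\Rightarrow N(0,I)$. The limiting sample covariance matrix is almost surely non-singular, and Assumption \ref{a:small}(ii) supplies uniform integrability. Hence $f_\theta(x)\to\phi_m(x)$, uniformly in $\theta$ and in bounded $x$. Since $a\to0$,
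\[
\wh L(t)\to\exp\{H(s_0+t^\T W_\infty t)-H(s_0)\}
\]
uniformly on $\|t\|\le1$. By Lemma \ref{l:ideal}(c), the idealized posterior gives this ball mass bounded away from zero. The two conditional laws on the ball must therefore have the same limit, so $H$ is affine on an interval. This is impossible, because $4H''$ is the variance of $1/U$ under a non-degenerate tilted law.

(b) We have $\beta(\theta)=\theta e_1$ and $G(\theta)=\mathrm{diag}(e^{2\theta}I_k,I_{d-k})$, and $\ve$ may be taken arbitrarily small. The claims about the assumptions follow from this and Proposition \ref{p:small}(a). Put $x:=\sqrt nS_n\sim N(0,I)$ and $T:=\sum_{j\le k}x_j^2=k+O_p(\sqrt k)$. Uniformly over bounded $h$,
\[
q_h:=Q(h/\sqrt n)-Q(0)=-2hT/\sqrt n-2hx_1+h^2(1+2k/n)+o_p(1).
\]
The idealized log-likelihood ratio is
\[
-kh/\sqrt n-q_h/2=h\{x_1+(T-k)/\sqrt n\}-h^2(1+2k/n)/2+o_p(1).
\]
Here $f_\theta=\phi_m$, $Q(0)-d=O_p(\sqrt d)$ and $n\lesssim d\le m$. By \eqref{eq:tau}, the BSL log-likelihood ratio exceeds the idealized one by
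\[
\frac{2\{Q(0)-d-1\}q_h+q_h^2}{4(m+d)}+o_p(1)
=-h\frac{k\{Q(0)-d\}}{\sqrt n(m+d)}+\frac{h^2k^2}{n(m+d)}+o_p(1).
\]
This proves the expansion. Since $k/(m+d)\le1/2$, the curvature is at least $1+k/n$, which stays away from $W=1$. The normal law in \eqref{eq:classical} gives $[-1,1]$ a mass bounded away from zero in probability. Comparing conditional laws on this interval shows that \eqref{eq:classical} fails.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:small}]
In case (a), $\varrho(s)\le Cs$. In case (b), the Berry--Esseen theorem gives $\varrho(s)\le C(s+n^{-1/2})$. This proves part (i) of the assumption.

Let $\sigma_u^2:=u^\T\wh\Gamma u$, and let $\dt u$ be the uniform probability on the unit sphere. For non-singular $\wh\Gamma$, computing the volume of an ellipsoid in polar coordinates gives $|\wh\Gamma|^{-1/2}=\int\sigma_u^{-d}\dt u$. By Jensen's inequality,
\begin{equation}\label{eq:det}
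|\wh\Gamma|^{-\alpha/2}\le\int\sigma_u^{-\alpha d}\dt u .
\end{equation}
We also use the following fact: if $\pr(T\le s)\le(Cs)^N$ for all $s>0$, then $\E T^{-j}\le C^jN/(N-j)$ for $0<j<N$.

In case (a), Lemma \ref{l:small} with $\eta'=\eta$ gives this hypothesis for $T=\sigma_u$, with $N=\lceil(1-\eta)m\rceil-1$. Take $\alpha=(1-2\eta)/(1-3\eta)$, so that $j=\alpha d\le(1-2\eta)m$. Part (ii) follows from \eqref{eq:det}.

In case (b), take $\eta'=0.1$ and $\alpha=1.1$. The same argument with $T=\max(\sigma_u,n^{-1/2})$ bounds the contribution of $\{\lambda_{\min}(\wh\Gamma)>1/n\}$ by $C^d$. Let $N_i\in\mathbb Z^d$ be $n$ times the $i$th simulated summary. The determinant of $\sum_i(1,N_i^\T)^\T(1,N_i^\T)$ is an integer and equals $m\nu^d|\var(N_1)||\wh\Gamma|$. So, if $\wh\Gamma$ is non-singular,
\[
|\wh\Gamma|^{-1}\le m(Cmn)^d\le C^mn^{2d},
\]
where we used $m^d\le e^md^d$ and $d\le n$. By Lemma \ref{l:small} and $d\le m/4$, the remaining contribution is at most
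\[
C^mn^{1.1d}\,n^{-(0.9m-d-1)/2}\le C^mn^{1/2-m/20}\le1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:working}]
With $Y:=\Delta^{-1/2}(\wh b-b)$, we have $\wh g_n/g_n=\E\exp(x_\theta^\T Y-\|Y\|^2/2)$. By Jensen's inequality this is at least $e^{-Cd/m}$. By \eqref{eq:mgf}, $\E\exp(su^\T Y)\le e^{Cs^2/m}$ for unit $u$ and $|s|\le\sqrt m$. The ratio is therefore at most $e^{CQ/m}$ on $\{Q\le m\}$. It is bounded on this set, and tends to one for each fixed $t$.

For $Q>m$, take $u=x_\theta/\|x_\theta\|$ and use Markov's inequality with $s=\sqrt m$:
\[
|\Delta|^{1/2}\wh g_n\le e^{-Q/8}+\pr(u^\T Y>Q^{1/2}/2)\lesssim\exp\{-(mQ)^{1/2}/8\}.
\]
Since $d=o(m)$, half of this exponent absorbs any factor $C^d$. By Lemma \ref{l:ideal}(b) with $r=m$, the region $\{Q>m\}$ is negligible for both posteriors. The result follows from Lemma \ref{l:ideal}(c) and dominated convergence.
\end{proof}

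\subsection{Lemmas}

The first lemma treats the idealized posterior and does not involve $m$.

\begin{lemma}\label{l:ideal}
Under Assumptions \ref{a:obs}--\ref{a:prior} and \eqref{eq:event}, the following hold.

(a) The maximizer $\wh\theta$ over $\cB$ is unique, $\|\wh\theta-\theta_0\|\lesssim\sqrt d/v$, $\wh Q\lesssim d$ and $\|a\|\lesssim d/v$. Moreover, $\nabla\lambda(0)=a$ and $\nabla q(0)=-2a$. On $\cB$, the eigenvalues of $\nabla^2q$ lie in $[c,C]$, and
\[
\nabla^2q=2W+O(\|t\|/v)+o(1),\qquad \|\nabla^2\lambda\|\lesssim d/v^2 .
\]

(b) There is $C_1$ such that, for each fixed $c'>0$ and uniformly in $r\ge d$,
\[
C_1^{-d}\int_{Q\ge r}J|G|^{-1/2}\exp(-c'Q^{1/3})\pi(\theta)\dt t\lesssim\exp(-c'r^{1/3}/2).
\]

(c) We have $L\le e^{-c\|t\|^2}$ on $\cB$, $\int L\pi(\theta)\dt t\asymp1$, and
\[
\int(1+\|t\|^2)|\pi(t|S_n)-N(t;0,W^{-1})|\dt t\to0 .
\]
\end{lemma}

\begin{proof}
Choose $\cB$ so that $\pi$ is bounded and the eigenvalues of $G$ lie in $[1/2,2]$ on it. We have $Q/v^2=e^\T G^{-1}e$, where $e:=x_{\theta_0}/v-\beta(\theta)$ satisfies $\|e\|\le C\|\theta-\theta_0\|+o(1)$. Differentiating twice in $\theta$,
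\[
v^{-2}\nabla_\theta^2Q=2W+O(\|\theta-\theta_0\|)+o(1),
\]
where the $O$ term does not depend on $C_0$. Shrink $\cB$ so that this matrix lies between $W$ and $3W$. The first two derivatives of $\log|G|$ are traces of $d\times d$ matrices of bounded norm, and so are $O(d)=o(v^2)$. Hence $-\log g_n$ is strongly convex on $\cB$, with curvature of order $v^2$. Its gradient at $\theta_0$, like that of $Q$, is $O(v\sqrt d)$. This gives a unique interior maximizer and the bounds on $\wh\theta$ and $\wh Q$. The first-order condition gives $\nabla q(0)=-2a$, which completes (a).

For (b), extract the factor $\exp(-c'r^{1/3}/2)$; it remains to bound the integral with $c'/2$ in place of $c'$. On $\cB$, part (a) gives $Q\ge c\|t\|^2-Cd$. Thus $J\lesssim Q$ when $Q\ge d$, while $|G|^{-1/2}\le2^{d/2}$. Outside $\cB$, we have $Q\ge cv^2$, $J\lesssim v^2(1+\|\theta\|^2)$ and $\dt t=v^p\dt\theta$, and Assumption \ref{a:prior} applies. Both contributions are bounded if $C_1$ is large enough.

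For (c), part (a) gives $L\le e^{-c\|t\|^2}$ on $\cB$, and $L-\exp(-t^\T Wt/2)\to0$ pointwise. Outside $\cB$ we have $L\le C^d|G|^{-1/2}e^{-Q/2}$ with $Q\ge cv^2$, so this region is negligible by (b). Dominated convergence completes the proof.
\end{proof}

The next lemma describes the scale mixture \eqref{eq:mixture}.

\begin{lemma}\label{l:mix}
Let $m\to\infty$ with $m\ge(1+\delta)d$, and put $\tau(s):=-2H'(s)$. Then $\phi_m(x)\ge\frac12\exp\{-2(d+\|x\|^2)\}$, and $0<\tau(s)\le C$ and $|\tau'(s)|\le C/m$ for all $s\ge0$. For fixed $K$ and uniformly in $0\le s\le Km$, $\tau(s)$ differs by $O(1/m)$ from the positive root of $s\tau^2+(m-d)\tau=m$. In particular, $\tau(s)\ge c$ in this range, where also
\begin{equation}\label{eq:tau}
|1-\tau(s)|\lesssim\frac{1+|s-d|}m,\qquad
1-\tau(s)=\frac{s-d-1}{m+d}+O\Big\{\frac{d+(s-d)^2}{m^2}\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
The lower bound on $\phi_m$ follows from $\pr(1/2\le U\le2)\ge1/2$. Let $\E_s$ refer to the law of $V$ tilted by $U^{-d/2}e^{-s/(2U)}$. Then $\tau=\E_sU^{-1}$ and $\tau'=-\var_s(U^{-1})/2$.

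Relative to the law of $\chi^2_{\nu-d}/\nu$, the tilted law has density proportional to $(V/U)^{d/2}e^{-s/(2U)}$, which increases with $V$. It is therefore stochastically larger, and $\E_sV^{-j}\le C$ for $j=1,2,3$. Write its Lebesgue density as $e^{-F}$. Then
\[
-2F'=\frac{m-3}V-\nu-\frac dU+\frac s{U^2},\qquad
F''=\frac{m-3}{2V^2}-\frac d{2U^2}+\frac s{U^3}\ge\frac{\eta m}{2V^2}.
\]
The inequality of \citet{brascamp} states that $\var(h)\le\E(h'^2/F'')$ for such a density. It gives $\var_s(U^{-1})\le C/m$.

The density vanishes at $0$ and $\infty$, so $\E_sF'=0$. In this identity, substitute
\[
\frac1V=\frac1U+\frac1{mU^2}+\frac1{m^2U^2V},\qquad \E_sU^{-2}=\tau^2+O(1/m).
\]
The result is
\begin{equation}\label{eq:quadratic}
(s+1)\tau^2+(m-d-3)\tau-(m-1)=O\{(s+1)/m\}.
\end{equation}
For $s\le Km$, it follows that $s\tau^2+(m-d)\tau-m=O(1)$. This polynomial has slope at least $\eta m$ on $\tau>0$, which proves the claim about its root. Equation \eqref{eq:quadratic} can also be written as
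\[
(1-\tau)\{(s+1)(1+\tau)+m-d-3\}=s-d-1+O\{(s+1)/m\}.
\]
The factor in braces is of order $m$, which gives the first part of \eqref{eq:tau}. That part shows that the factor equals $m+d+O(1+|s-d|)$, which gives the second.
\end{proof}

The following local limit theorem is the main step. Its proof and the next use four standard inequalities; see \citet{pisier} for (I1) and \citet{ledoux} for the others. Here $\xi$ is standard normal on a Euclidean space, $\|\cdot\|_{L^j}$ is the $L^j$ norm with $j\ge2$, and the constants are absolute.
\begin{itemize}
\item[(I1)] For a polynomial $h$, $\|h(\xi)-\E h(\xi)\|_{L^j}\le C\sqrt j\,\big\|\,\|\nabla h(\xi)\|\,\big\|_{L^j}$.
\item[(I2)] For $1$-Lipschitz $h$, $\|h(\xi)-\E h(\xi)\|_{L^j}\le C\sqrt j$.
\item[(I3)] For $\omega$ uniform on the unit sphere of $\mathbb R^\nu$ and $\|u\|\le1$, $\pr(|u^\T\omega|>s)\le2e^{-c\nu s^2}$.
\item[(I4)] For a vector $E$ of independent standard exponential variables and $1$-Lipschitz $h$, $\pr\{h(E)>\E h(E)+s\}\le Ce^{-cs}$.
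\end{itemize}

\begin{lemma}\label{l:llt}
Suppose that Assumptions \ref{a:cum} and \ref{a:small} hold, and $m\to\infty$ with $m\ge(1+\delta)d$. For every $K\ge1$ there are $c_0,C>0$ such that, with $R^2:=\min(Km,c_0\sqrt m/\ve)$,
\[
\Big|\frac{f_\theta(x)}{\phi_m(x)}-1\Big|\le C\{\gamma(r)+e^{-R^2}\}
\]
for all $\theta\in\Theta$ and all $x$ with $r^2:=d+\|x\|^2\le R^2$. Also $\gamma(R)\le c_0\sqrt K+c_0^2$.
\end{lemma}

\begin{proof}
The last claim follows from the definition of $R$. We may assume $1\le d\le R^2$. Since $\phi_m(x)\ge e^{-2R^2}/2$, we call a quantity negligible if it is $O(e^{-3R^2})$. Rotate coordinates so that $x=\|x\|e_1$, and write $\zeta=(\zeta_1,\zeta_\perp)$ for the Fourier variable. Let
\[
\cC:=\{\zeta:|\zeta_1|\le AR,\ \|\zeta_\perp\|\le AR\}.
\]
Bounding $1_\cC$ by $\exp(2A^2R^2-\|\zeta\|^2)$ gives $(2\pi)^{-d}\mathrm{vol}(\cC)\le e^{2A^2R^2}$. We choose constants $s,A,M,c_1,c_0$, in that order.

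\emph{Step 1: high frequencies.} By Lemma \ref{l:small} with $\eta'=\eta$, and Assumption \ref{a:small}(i), for every $B$ there is $s>0$ with
\begin{equation}\label{eq:lmin}
\pr\{\lambda_{\min}(\wh\Gamma)\le s^2\}\le e^{-Bm}.
\end{equation}
By H\"older's inequality and Assumption \ref{a:small}(ii), we can therefore fix $s$ so that $\E\{|\wh\Gamma|^{-1/2};\,0<\lambda_{\min}(\wh\Gamma)\le s^2\}\le e^{-3Km}$. For non-singular $\wh\Gamma$,
\[
N(x;\bar X,\wh\Gamma)=(2\pi)^{-d}\int\exp\{i\zeta^\T(\bar X-x)-\zeta^\T\wh\Gamma\zeta/2\}\dt\zeta .
\]
The contribution from outside $\cC$ is always at most $|\wh\Gamma|^{-1/2}$ in modulus. When $\lambda_{\min}(\wh\Gamma)>s^2$, it is at most $(\pi s^2)^{-d/2}e^{-s^2A^2R^2/4}$. Its expectation is thus negligible for large $A$.

For $j\in\{d,d+1\}$, the gamma integral and concavity of the logarithm give
\begin{align}
\E\{U^{-j/2}e^{-UA^2R^2/4}\}
&\le\E(V^{-j/2})\{1+A^2R^2/(2\nu)\}^{-(\nu-j)/2}\nonumber\\
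&\le C^d(1+A^2K/2)^{-\eta R^2/(2K)}\le e^{-5R^2},\label{eq:gamma}
\end{align}
again for large $A$, which we now fix. With $j=d$, this shows that restricting the Fourier integral for $N(x;0,UI)$ to $\cC$ changes $\phi_m(x)$ negligibly.

Since $B$ in \eqref{eq:lmin} is arbitrary, $\pr(|\wh\Gamma|=0)e^{2A^2R^2}$ is negligible. We may therefore include singular $\wh\Gamma$ in the integral over $\cC$. Put $\mathcal M(z):=\E\exp(z^\T X_\theta)$. By \eqref{eq:weights}, up to a negligible error,
\begin{equation}\label{eq:fourier}
f_\theta(x)-\phi_m(x)=(2\pi)^{-d}\,\E\int_\cC e^{-i\zeta^\T x}\Big\{\prod_{l=1}^m\mathcal M(iw_l\zeta)-e^{-U\|\zeta\|^2/2}\Big\}\dt\zeta .
\end{equation}

\emph{Step 2: atypical weights.} Write $w_l=1/m+\sqrt V\omega_l$, where $\omega:=\xi/\|\xi\|$ is independent of $V$. Let
\[
\cG:=\{1/M\le U\le M,\ \max_l|\omega_l|\le c_1/(\ve R)\}.
\]
By the Chernoff bounds for a chi-squared variable, we can fix $M$ so that the condition on $U$ fails with probability at most $\exp\{-(2A^2+3)Km\}$. The constant $c_1$ is fixed in Step 3 and depends only on $A$ and $M$.

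Put $y:=m/(\ve R)^2$. Then $y\ge R^2/c_0^2$, and $m\lesssim y^2$ for $c_0\le1$. By (I3), the condition on $\omega$ fails with probability at most
\[
2m\exp(-cc_1^2y)\lesssim\exp(-cc_1^2y/2)\le\exp\{-(2A^2+3)R^2\}
\]
if $c_0$ is small. The integrand in \eqref{eq:fourier} has modulus at most two, so the contribution of $\cG^c$ is negligible.

\emph{Step 3: contour shift.} Let $k_j(z)$ be the $j$th cumulant form of $X_\theta$, evaluated at $(z,\dots,z)$ for $z\in\mathbb C^d$. Splitting $z$ into real and imaginary parts, \eqref{eq:polar} gives $|k_j(z)|\le j!\,\ve^{j-2}(4\|z\|)^j$ for $j\ge3$. By analytic continuation from real $z$,
\[
\mathcal M(z)=\exp\Big\{z^\T z/2+\sum_{j\ge3}k_j(z)/j!\Big\},\qquad \ve\|z\|\le1/8 .
\]
Let $\|z\|\le A'R$, where $A':=M+2A$. On $\cG$ we have $\max_l\ve\|w_lz\|\le A'(c_0+c_1\sqrt M)$. For small $c_1$ and $c_0\le c_1$, it follows that
\[
\prod_l\mathcal M(w_lz)=\exp\{Uz^\T z/2+\Lambda(z)\},
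\]
where $\Lambda$ is analytic and satisfies both
\begin{align}
|\Lambda(z)|&\le CU\|z\|^2\max_l\ve\|w_lz\|\le R^2,\label{eq:crude}\\
|\Lambda(z)|&\le C\ve\|z\|^3\Big|\sum_lw_l^3\Big|+C\ve^2\|z\|^4\sum_lw_l^4 .\label{eq:fine}
\end{align}
On $\cG$, the integrand in \eqref{eq:fourier} is $\exp(-z^\T x+Uz^\T z/2)\{e^{\Lambda(z)}-1\}$ at $z=i\zeta$. Use Cauchy's theorem in the first coordinate to move to $z=x/U+i\zeta$. The whole contour lies in $\|z\|\le A'R$.

On the two connecting sides, the integrand has modulus at most $2e^{R^2}\exp\{-U(A^2R^2+\|\zeta_\perp\|^2)/2\}$. These sides have length at most $R/U$, so they contribute at most
\[
CRe^{R^2}U^{-(d+1)/2}e^{-UA^2R^2/2}.
\]
The expectation of this is negligible by \eqref{eq:gamma}. On the shifted contour the exponential factor equals $\exp\{-\|x\|^2/(2U)-U\|\zeta\|^2/2\}$. With an independent $Z\sim N(0,I_d)$ and $z:=x/U+iZ/\sqrt U$, we obtain
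\begin{equation}\label{eq:shifted}
|f_\theta(x)-\phi_m(x)|\le\E\big\{N(x;0,UI)\,|e^{\Lambda(z)}-1|;\ \cG,\ Z/\sqrt U\in\cC\big\}+Ce^{-3R^2}.
\end{equation}

\emph{Step 4: averaging over the direction of the weights.} The function $(\sum_l\xi_l^4)^{1/4}$ is $1$-Lipschitz, with mean at most $(3m)^{1/4}$. By (I2), $\|\sum_l\xi_l^4\|_{L^j}\lesssim m+j^2$. The sum $\sum_l\xi_l^3$ has mean zero and gradient of norm at most $3(\sum_l\xi_l^4)^{1/2}$. By (I1), $\|\sum_l\xi_l^3\|_{L^j}\lesssim\sqrt j(\sqrt m+j)$. Since $\|\xi\|$ and $\omega$ are independent, and $\E\|\xi\|^k\ge\nu^{k/2}$ for $k\ge2$,
\[
\Big\|\sum_l\omega_l^3\Big\|_{L^j}+\Big\|\sum_l\omega_l^4\Big\|_{L^j}\lesssim\frac jm\Big(1+\frac jm\Big),\qquad j\ge2 .
\]
Because $\sum_l\omega_l=0$ and $\sum_l\omega_l^2=1$, we also have
\[
\sum_lw_l^3=m^{-2}+3V/m+V^{3/2}\sum_l\omega_l^3,\qquad
\sum_lw_l^4\le8\Big(m^{-3}+V^2\sum_l\omega_l^4\Big).
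\]

Condition on $U\in[1/M,M]$ and on $Z$ with $Z/\sqrt U\in\cC$, and let $Y:=|\Lambda(z)|1_\cG$. By \eqref{eq:crude} and \eqref{eq:fine},
\[
\|Y\|_{L^j}\le\min\{C\gamma(\|z\|)j(1+j/m),\ Km\}\le C\{\gamma(\|z\|)+\gamma(\|z\|)^{1/2}\}j\le Cc_0^{1/2}j .
\]
The constants here do not depend on $c_0$. Expanding the exponential shows that $\E e^{2Y}\le2$ for small $c_0$, which we now fix. By the Cauchy--Schwarz inequality,
\[
\E\{|e^{\Lambda(z)}-1|;\ \cG\mid U,Z\}\le\E(Ye^Y)\le\sqrt2\|Y\|_{L^2}\lesssim\gamma(\|z\|).
\]
Finally, $\|z\|\le M(\|x\|+\|Z\|)$, so the average of $\gamma(\|z\|)$ over $Z$ is $O\{\gamma(r)\}$. The right side of \eqref{eq:shifted} is thus at most $C\gamma(r)\phi_m(x)+Ce^{-3R^2}$.
\end{proof}

Outside the range of Lemma \ref{l:llt}, a crude bound is enough.

\begin{lemma}\label{l:tail}
Under Assumptions \ref{a:cum} and \ref{a:small}(ii), $f_\theta(x)\le C^d\exp\{-c\Psi(\|x\|)\}$ for all $\theta$ and $x$.
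\end{lemma}

\begin{proof}
Write $x=ru$ with $\|u\|=1$, and put $Y_i:=u^\T X_i$ and $T^2:=m^{-1}\sum_iY_i^2$. Then $|u^\T\bar X|\le T$ and $u^\T\wh\Gamma u\le2T^2$. For non-singular $\wh\Gamma$, the Cauchy--Schwarz inequality gives
\[
(x-\bar X)^\T\wh\Gamma^{-1}(x-\bar X)\ge(r-T)_+^2/(2T^2).
\]
By H\"older's inequality, $f_\theta(x)\le C^d$, and for $0<s\le r/2$,
\begin{equation}\label{eq:holder}
f_\theta(x)\le C^d\big\{\pr(T>s)+e^{-r^2/(16s^2)}\big\}^{1-1/\alpha}.
\end{equation}
By \eqref{eq:mgf}, $|Y_i|$ is stochastically smaller than $C(1+E_i^{1/2}+\ve E_i)$, where the $E_i$ are independent standard exponential variables. We have $\pr(\sum_iE_i>2m+2y)\le e^{-y}$, and (I4) gives $\pr\{\|E\|>C(\sqrt m+y)\}\le Ce^{-y}$. Therefore
\[
\pr(T>s_y)\le Ce^{-y},\qquad s_y:=C\{1+(y/m)^{1/2}+\ve y/\sqrt m\}.
\]
Take $y=c\Psi(r)$, with $c$ so small that $ys_y^2\le r^2/16$. If $y\ge1$, then $s_y\le r/4$, and the claim follows from \eqref{eq:holder}. If $y<1$, it follows from $f_\theta\le C^d$.
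\end{proof}

The last lemma is related to the bounds of \citet{mourtada}. We need $m/d$ close to one and must allow atoms, so we give a direct proof. It uses the idea of sample compression from learning theory \citep{floyd}.

\begin{lemma}\label{l:small}
Let $0<\eta'<1$ and $k:=\lceil(1-\eta')m\rceil\ge d+1$. For $s>0$, $s':=s/\sqrt{\eta'}$ and any unit vector $u$,
\[
\pr(u^\T\wh\Gamma u\le s^2)\le2^m\varrho(2s')^{k-1},\qquad
\pr\{\lambda_{\min}(\wh\Gamma)\le s^2\}\le4^m\varrho(s')^{k-d-1}.
\]
\end{lemma}

\begin{proof}
If $u^\T\wh\Gamma u\le s^2$, then there is a set $\mathcal J$ of $k$ indices with $|u^\T(X_i-\bar X)|\le s'$ for $i\in\mathcal J$. For the first bound, take a union over $\mathcal J$ and condition on one of its members.

If $\lambda_{\min}(\wh\Gamma)\le s^2$, then for some $\mathcal J$ of size $k$ the polyhedron
\[
\{(u,b)\in\mathbb R^{d+1}:|u^\T X_i-b|\le s'\text{ for all }i\in\mathcal J\}
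\]
contains a point with $\|u\|=1$. Suppose first that the vectors $(X_i,-1)$, $i\in\mathcal J$, span $\mathbb R^{d+1}$. The polyhedron is then bounded, and by convexity it has a vertex with $\|u\|\ge1$. This vertex is determined by $d+1$ linearly independent active constraints, that is, by a set $\mathcal I\subset\mathcal J$ of $d+1$ observations and their signs.

Otherwise, choose $\mathcal I\subset\mathcal J$ indexing a basis of the span, so that $\mathcal I$ has at most $d$ elements. By a fixed measurable rule, choose a non-zero $(u,b)$ orthogonal to this basis. Necessarily $u\ne0$. After scaling to $\|u\|=1$, this point lies in the polyhedron.

In both cases the point has $\|u\|\ge1$ and depends only on $(X_i)_{i\in\mathcal I}$ and the signs. There are at most $4^m$ choices of $\mathcal J$, $\mathcal I$ and signs. For each fixed choice, conditionally on $(X_i)_{i\in\mathcal I}$, the remaining observations in $\mathcal J$ satisfy their constraints with probability at most $\varrho(s')^{k-d-1}$.
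\end{proof}

\end{document}
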